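\documentclass[10pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumerate}
\usepackage{algorithm,algorithmic}
\usepackage[margin=1.3in]{geometry}

\newcommand{\R}{\mathbb{R}}
\newcommand{\st}{\ \ \mbox{subject to}\ \ }
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{example}{Example}

\begin{document}

\title{A Short Proof of the Optimality Conditions for the Gerschgorin Scaling in the $\alpha$BB Method}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The convex underestimators of the $\alpha$BB method depend on a scaling vector, which enters through Gerschgorin's theorem. Hlad\'{\i}k proved three necessary conditions for this vector to be optimal. We give a short proof of all three, based on one sum-of-squares identity and one maximization over a polytope. The same proof shows that the conditions are sufficient. As a consequence, Hlad\'{\i}k's second local improvement method always returns an optimal vector, as he conjectured.
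\end{abstract}

\section{Introduction}

Branch \& bound methods for global optimization need tight convex underestimators. Given a twice-differentiable function $f$ on a box $[\underline{x},\overline{x}]\subset\R^n$, the $\alpha$BB method \cite{AdjDal1998,AndMar1995} uses
$$
g(x):=f(x)-\sum_{i=1}^n\alpha_i(\overline{x}_i-x_i)(x_i-\underline{x}_i),
$$
with $\alpha\geq0$ large enough to make $g$ convex. The gap $f-g$ is largest at the midpoint of the box. There it equals $\sum_i\alpha_ir_i^2$, where $r:=x^\Delta=\frac12(\overline{x}-\underline{x})>0$ is the vector of radii.

A standard choice of $\alpha$ comes from the scaled Gerschgorin theorem \cite{AdjDal1998}; for other choices see \cite{SkjWes2014}. Take a symmetric interval enclosure of $\nabla^2f$ over the box, with entries $[\underline{h}_{ij},\overline{h}_{ij}]$, and form the matrix $H$ with $h_{ii}:=\underline{h}_{ii}$ and $h_{ij}:=-\max\{|\underline{h}_{ij}|,|\overline{h}_{ij}|\}$ for $i\neq j$. Then every scaling vector $d>0$ gives admissible parameters
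\begin{align}\label{alpha}
\alpha_i(d):=\tfrac12\max\{0,\beta_i(d)\},\qquad\mbox{where}\quad \beta_i(d):=-\frac{(Hd)_i}{d_i}.
\end{align}

Hlad\'{\i}k \cite{Hla} asked which $d$ makes the gap smallest. His main result consists of three necessary optimality conditions \cite[Propositions~3--5]{Hla}. To obtain each of the first two, he perturbs one coordinate of $d$, restores feasibility by an M-matrix procedure, and estimates the change of the objective. He also conjectured that one of his heuristics is exact. We refer throughout to the arXiv version of \cite{Hla}. The abstract of the journal version likewise presents the conditions as necessary and the exactness as a numerical observation. We know of no other proof of the conditions, and of no proof of the conjecture.

In this paper, we replace the perturbation analysis by a global lower bound. The bound uses the argument of \cite[Proposition~1]{Hla}, but with a smaller vector of weights $u\leq r$ in place of $r$. It becomes tight when the weights are pushed up as far as the constraints allow. This yields the three conditions, their sufficiency and the uniqueness of the optimum at once (Propositions~\ref{propCert} and~\ref{propMain}). We then deduce the conjecture (Proposition~\ref{propAlg}).

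The tools are classical. Identity \eqref{picone} below is the discrete Picone identity, or ground state transform; cf.\ \cite[Proposition~4.8]{KelPin2020}. Obtaining a complementary vector as an extremal element is the basic idea of the least element theory of Z-matrices \cite{CotVei1972,Tam1974}. The lower bound can also be read as semidefinite duality, which is related to $\alpha$BB in \cite{Ans2012} and is known to be tight for quadratic programs with our sign pattern \cite{KimKoj2003}. None of these results is assumed in the proofs.

\section{Characterization and computation of optimal $d$}

As in \cite{Hla}, the matrix $H$ is symmetric, has nonpositive off-diagonal entries, and is assumed irreducible; independent diagonal blocks can be handled one at a time. Irreducibility means that the graph with edges $\{i,j\}$, $h_{ij}\neq0$, is connected. Vector inequalities are entrywise.

\subsection*{Optimal choice of $d$}

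Denote the gap by $F(d):=\sum_{i=1}^n r_i^2\alpha_i(d)$. We consider the two problems
\begin{align}
&\min F(d)\st d>0,\label{P}\\
&\min F(d)\st d>0,\ Hd\leq0.\label{Q}
\end{align}
These are problems (5) and (9) of \cite{Hla}. The normalization $d\geq1$ used there is immaterial, because $F$ is invariant under positive scaling of $d$. For $d>0$, put
$$
I^*(d):=\{i;\ (Hd)_i<0\}=\{i;\ \beta_i(d)>0\}.
$$

\begin{proposition}\label{propCert}
Suppose that $u\in\R^n$ satisfies
\begin{align}\label{cert}
0<u\leq r,\qquad Hu\leq0,\qquad u_i=r_i\ \ \forall i\in I^*(u).
\end{align}
Then the optimal solutions of both \eqref{P} and \eqref{Q} are exactly the positive multiples of $u$.
\end{proposition}

\begin{proof}
Let $d>0$ and $y\in\R^n$. Pairing the terms $(i,j)$ and $(j,i)$, we get
\begin{align}\label{picone}
y^THy+\sum_{i}y_i^2\beta_i(d)
=\sum_{i\neq j}h_{ij}\Bigl(y_iy_j-y_i^2\frac{d_j}{d_i}\Bigr)
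=\sum_{i<j}|h_{ij}|d_id_j\Bigl(\frac{y_i}{d_i}-\frac{y_j}{d_j}\Bigr)^2.
\end{align}
By irreducibility, the right-hand side is positive unless $y$ is a multiple of $d$, in which case it is zero. Hence
$$
2F(d)\ \geq\ \sum_i u_i^2\beta_i(d)\ \geq\ -u^THu\ =\ \sum_iu_i^2\beta_i(u)\ =\ 2F(u).
$$
The first inequality follows from \eqref{alpha} and $0<u\leq r$. The second is \eqref{picone} with $y=u$, so it is strict unless $d$ is a multiple of $u$. The last equality holds because, for each $i$, either $\beta_i(u)=0$, or $\beta_i(u)>0$ and $u_i=r_i$. Since $u$ is feasible for both problems, the claim follows.
\end{proof}

\subsection*{Optimality conditions}

We now come to the main result. Its items (i)--(iii) are Propositions~3--5 of \cite{Hla}.

\begin{proposition}\label{propMain}
A feasible solution $d$ of \eqref{Q} is optimal if and only if
\begin{align}\label{cond}
\frac{d_i}{r_i}=\max_{j}\frac{d_j}{r_j}\quad\forall i\in I^*(d).
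\end{align}
In particular, every optimal solution $d$ has the following properties:
\begin{enumerate}[(i)]
\item there is a constant $c$ such that $d_i=cr_i$ for all $i\in I^*(d)$;
\item $d_i/r_i\leq d_j/r_j$ for all $i\notin I^*(d)$ and $j\in I^*(d)$;
\item if $(Hr)_k\geq0$, then $k\notin I^*(d)$.
\end{enumerate}
\end{proposition}

\begin{proof}
Scale $d$ so that $\max_jd_j/r_j=1$. Then \eqref{cond} says that $d$ satisfies \eqref{cert}, so \eqref{cond} is sufficient by Proposition~\ref{propCert}.

For necessity, let $u$ maximize $\sum_iu_i$ over the polytope
$$
\{u;\ d\leq u\leq r,\ Hu\leq0\},
$$
which contains $d$. If $(Hu)_i<0$ and $u_i<r_i$, we could increase $u_i$ slightly, since $(Hu)_i$ would stay negative and no other entry of $Hu$ would grow. Thus $u$ satisfies \eqref{cert}. If $d$ is optimal, it is a multiple of $u$ by Proposition~\ref{propCert}. As $\max_ju_j/r_j=1$ too, we have $d=u$, and \eqref{cond} follows.

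Items (i) and (ii) together restate \eqref{cond}. For (iii), let $k\in I^*(d)$. Then $r_k=d_k$ and $r\geq d$, whence $(Hr)_k\leq(Hd)_k<0$.
\end{proof}

This completes the proof of the three conditions. It also justifies the passage from \eqref{P} to \eqref{Q}, which is \cite[Proposition~2]{Hla}. By the Perron--Frobenius theorem, an irreducible nonnegative matrix has a positive eigenvector for its largest real eigenvalue. Applying this to $-H$ plus a large multiple of the identity gives $v>0$ with $Hv=\lambda v$. If the optimal value of \eqref{P} is positive, then $F(v)>0$, so $\lambda<0$ and $v$ is feasible for \eqref{Q}. The maximization above, started from $v$, produces a vector satisfying \eqref{cert}. Hence \eqref{P} and \eqref{Q} have the same optimal solution, unique up to scaling.

Item (ii) is printed in \cite{Hla} as $d_ir_i\leq d_jr_j$, under the standing normalization $r=(1,\dots,1)^T$, where the two forms agree. For general $r$, quotients are needed.

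\begin{example}
Let $H=\left(\begin{smallmatrix}2&-1\\-1&0\end{smallmatrix}\right)$, $r=(4,1)^T$ and $d=(\frac12,1)^T$. Then $Hd=(0,-\frac12)^T$ and $I^*(d)=\{2\}$, so $d$ satisfies \eqref{cert} and is optimal. However, $d_1r_1=2>1=d_2r_2$.
\end{example}

\subsection*{Local improvement}

Algorithm~\ref{alg} is the second local improvement method of \cite{Hla}. Here $H_{IJ}$ denotes the submatrix with rows $I$ and columns $J$. In the variable $z=r-d$, the method is a variant of Chandrasekaran's algorithm \cite{Cha1970} for the linear complementarity problem $z\geq0$, $Hz-Hr\geq0$, $z^T(Hz-Hr)=0$. The monotonicity argument below is the usual one for such methods. The iteration bound was already stated in \cite{Hla}, and the optimality is Conjecture~1 there.

\begin{algorithm}[ht]
\caption{(Hlad\'{\i}k's local improvement II.)}\label{alg}
\begin{algorithmic}[1]
\STATE $d:=r$;
\WHILE{$Hd$ has both a positive and a negative entry}
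\STATE $I:=\{i;\ (Hd)_i>0\}$;
\STATE as long as some $i\notin I$ has $(Hd)_i=0$ and $h_{ij}\neq0$ for some $j\in I$, add $i$ to $I$;
\STATE $d_I:=-H_{II}^{-1}H_{IJ}d_J$, where $J$ is the complement of $I$;
\ENDWHILE
\RETURN $d$;
\end{algorithmic}
\end{algorithm}

\begin{proposition}\label{propAlg}
Algorithm~\ref{alg} is well defined and stops after at most $n-1$ iterations. Its output is optimal for \eqref{P}, and also for \eqref{Q} whenever \eqref{Q} is feasible.
\end{proposition}

\begin{proof}
We show that each iteration preserves the property
\begin{align}\label{inv}
0<d\leq r,\qquad d_i=r_i\ \ \forall i\in I^*(d),
\end{align}
which holds initially. In an iteration we have $(Hd)_I\geq0$ and $J\supseteq I^*(d)\neq\emptyset$. A nonzero vector $y$ with $y_J=0$ is not a multiple of $d$, so \eqref{picone} gives $y^THy>-\sum_{i\in I}y_i^2\beta_i(d)\geq0$. Thus $H_{II}$ is positive definite. Moreover, $H_{II}w\geq0$ implies $w\geq0$. Indeed, splitting $w=w^+-w^-$ into its positive and negative parts, we get
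$$
(w^-)^TH_{II}w^-\leq(w^-)^TH_{II}w^+\leq0,
$$
so $w^-=0$.

The updated vector $d'$ satisfies $d'_J=d_J$ and $(Hd')_I=0$. From $H_{II}d'_I=-H_{IJ}d_J\geq0$ and $H_{II}(d_I-d'_I)=(Hd)_I\geq0$ we obtain $0\leq d'\leq d$. If $d'_i=0$, then $i\in I$, and $(Hd')_i=0$ forces $d'_j=0$ whenever $h_{ij}\neq0$. Irreducibility would then give $d'=0$, contrary to $d'_J>0$. Hence $d'>0$. Finally, $(Hd')_J\geq(Hd)_J$, so $I^*(d')\subseteq I^*(d)\subseteq J$, and $d'$ satisfies \eqref{inv}.

If another iteration follows, then $(Hd')_j>0$ for some $j\in J$. This entry has changed, so $h_{ji}\neq0$ for some $i\in I$. Since $j$ was not put into $I$, we must have $(Hd)_j<0$. Thus $I^*(d')$ is a proper subset of $I^*(d)$. As $1\leq|I^*(d)|\leq n-1$ at the start of each iteration, there are at most $n-1$ iterations.

If the output has $Hd\leq0$, it satisfies \eqref{cert} by \eqref{inv}, and Proposition~\ref{propCert} applies. Otherwise $Hd\geq0$ and $Hd\neq0$. Then $F(d)=0$, so $d$ is optimal for \eqref{P}. In this case \eqref{Q} is infeasible, since a feasible $v$ would give $0<v^THd=d^THv\leq0$.
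\end{proof}

\section{Conclusion}

The three known optimality conditions follow from a single one: wherever $\alpha_i$ is positive, the ratio $d_i/x^\Delta_i$ is maximal. We proved by an elementary comparison that this condition is necessary and sufficient for \eqref{Q}. It follows that the second local improvement method is exact, and that an optimal scaling vector can be found by solving at most $n-1$ linear systems.

\end{document}
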